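# Just Undo It! A Short Proof of Completeness and Local Minimality for Smolka–Blanchette Type Annotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Smolka–Blanchette algorithm selects the type annotations to keep when an Isabelle term is printed. Kappelmann et al. proved its unoptimized form complete and locally minimal for typable, unambiguous, Church-typed terms of the rank-one polymorphic λ-calculus. I give a shorter proof of both theorems under the same hypotheses. They follow from one lemma, which characterizes correct printings by coverage of type variables. The main observation is that undoing the instantiation of an uncovered variable gives a different typing that is *at least as general* as the intended one. This removes a whole stage of the earlier minimality proof. The only imported result is the classical principal typing theorem, which is already needed to define the algorithm.

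**Keywords:** Type annotation · Principal typing · Set cover · Lambda calculus · Isabelle

## 1 Introduction

Since the work of Hindley and Milner [3, 6], programmers have been able to omit types and let the machine restore them. A term printer faces the converse task: it knows all the types and must decide which ones it can omit. If it prints $\mathsf{length}\ [\,]_{\mathsf{nat\ list}}$ as $\mathsf{length}\ [\,]$, the element type is lost. If it annotates every subterm, the output is unreadable.

Smolka, Blanchette et al. [1, 7] solve this problem by starting with all annotations and deleting them one at a time, subject to a coverage test. Kappelmann, Schäffeler, Stevens, Abdulaziz, Popescu and Traytel [4] specified the unoptimized algorithm and proved two theorems about it, for typable Church-typed terms whose binders have distinct names. *Completeness* says that the intended typing is the only most general typing of the output. *Minimality* says that this fails once any further annotations are deleted.

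Minimality is the harder of the two. Exhibiting a second typing of a less annotated term does not immediately settle it, because that typing could be a proper instance of the intended one. The proof in [4] therefore has two stages. It first constructs a second typing. It then applies type inference to the less annotated term, finds a type variable in the result that no annotation mentions, and renames it to obtain a second *most general* typing.

The second stage can be dropped. The intended typing $u$ is an instance of the principal typing of the bare term. If the annotations leave one variable of that principal typing uncovered, send it to a fresh variable and instantiate the others as before. The resulting typing differs from $u$ and has $u$ as an instance. So if $u$ is most general, it is not the only most general typing.

After recalling the syntax (§2) and the algorithm (§3), I turn this observation into a full proof (§4) and compare it with the earlier ones (§5).

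## 2 Syntactic Preliminaries

The setting is that of [4].

### 2.1 Types

Types are generated by

$$\sigma,\tau ::= \alpha \mid \sigma\Rightarrow\tau \mid (\sigma_1,\dots,\sigma_n)\,\kappa,$$

where $\alpha$ ranges over an infinite set of type variables (*tyvars*) and $\kappa$ over type constructors of arity $n$. The finite set of tyvars in $\sigma$ is $\mathrm{TV}(\sigma)$. Each constant $c$ has a declared type $\mathrm{ctpOf}(c)$.

A *substitution* $\rho$ maps tyvars to types and moves only finitely many of them. Applying it to $\sigma$ gives $\sigma[\rho]$. Write $\sigma\le\tau$, and call $\sigma$ an *instance* of $\tau$, if $\sigma=\tau[\rho]$ for some $\rho$. Three constructions are needed:

- $\theta\bullet\rho$ sends each $\alpha$ to $\rho(\alpha)[\theta]$.
- $\rho[\alpha\leftarrow\tau]$ sends $\alpha$ to $\tau$ and agrees with $\rho$ elsewhere.
- $\tau/\alpha$ is $\mathrm{id}[\alpha\leftarrow\tau]$, where $\mathrm{id}$ is the identity.

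### 2.2 Terms

Terms are generated by

$$s,t ::= x_\xi \mid c_\xi \mid (s\,t)_\xi \mid (\lambda x_\xi.\,t)_\zeta,$$

where each subscript is either a type (an *annotation*) or $\bot$. The places where subscripts stand are the *positions* of the term. Write $s(p)$ for the subscript at position $p$, and put

$$\mathrm{Ann}(s)=\{p \mid s(p)\ne\bot\}.$$

Deleting the annotation at $p$ gives $s[p:=\bot]$, and deleting all annotations gives $\mathrm{erase}(s)$. A term is determined by its erasure and its subscripts.

Substitutions act on each annotation of a term, which extends $\le$ to terms. Likewise, $\mathrm{TV}(s)$ collects the tyvars of all annotations of $s$. The partial order $s\sqsubseteq s'$ holds if the two terms have the same erasure and $s(p)=s'(p)$ for all $p\in\mathrm{Ann}(s)$. (The inductive definition in [4] makes this comparison node by node.) Its strict version is $\sqsubset$.

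A term is an *F-term* if every position is annotated. It is a *C-term*, or Church-typed, if the annotated positions are exactly those of its variables, constants and binding variables. It is *unambiguous* if no two binders use the same variable name.

An F-term is *well-typed* if its subterms satisfy the following conditions, where the type of a subterm is its outermost annotation.

- For $c_\sigma$, we have $\sigma\le\mathrm{ctpOf}(c)$.
- For $(u_1\,u_2)_\sigma$ with $u_2$ of type $\tau$, the type of $u_1$ is $\tau\Rightarrow\sigma$.
- For $(\lambda x_\sigma.\,u)_{\tau'}$ with $u$ of type $\tau$, we have $\tau'=\sigma\Rightarrow\tau$, and every free occurrence of $x$ in $u$ has type $\sigma$.

A *completion* of $s$ is a well-typed F-term $u$ with $s\sqsubseteq u$, and $s$ is *typable* if it has one. A completion of $s$ is *most general* if every completion of $s$ is an instance of it. The classical principal typing theorem [2, 3, 6] takes the following form, in which it is also assumed in [4].

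**Thm 1.** Every typable unambiguous term $s$ has a most general completion.

Let $\mathrm{mgen}(s)$ be any such completion. For unambiguous terms, Thm 1 also shows that "most general" can equivalently be read as "$\le$-maximal".

## 3 Correct Printing and the Smolka–Blanchette Algorithm

**Def 2** ([4, Def. 3]). Let $t$ be a typable unambiguous C-term. A term $s$ is a *correct printing* of $t$ if it has exactly one most general completion, namely $\mathrm{mgen}(t)$.

On input $t$, the algorithm computes

$$u=\mathrm{mgen}(t)\qquad\text{and}\qquad v=\mathrm{mgen}(\mathrm{erase}(t)).$$

The second term exists because $\mathrm{erase}(t)$ is unambiguous and has the completion $u$. Every $s\sqsubseteq u$ has the same erasure as $v$, and hence the same positions. A position $p$ *passes the coverage test* in such an $s$ if

$$p\in\mathrm{Ann}(s)\qquad\text{and}\qquad \mathrm{TV}(v(p))\subseteq\bigcup_{q\in\mathrm{Ann}(s)\setminus\{p\}}\mathrm{TV}(v(q)).$$

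A function $\mathit{pickPos}$ is *compatible* if $\mathit{pickPos}(v,s)$ passes the test whenever some position does. Given such a function, the algorithm runs as follows.

1. Set $s:=u$.
2. While some position passes the test in $s$, replace $s$ by $s[\mathit{pickPos}(v,s):=\bot]$.
3. Return $s$.

Each iteration deletes an annotation, so the loop terminates. Its result is denoted by $\mathrm{smobla}(\mathit{pickPos},t)$.

## 4 A Short Proof Development

### 4.1 The main results

The following are Thms 4 and 5 of [4]. In both, $t$ is any typable unambiguous C-term and $\mathit{pickPos}$ is any compatible function.

**Thm 3 (Completeness).** The term $\mathrm{smobla}(\mathit{pickPos},t)$ is a correct printing of $t$.

**Thm 4 (Minimality).** No term $s'\sqsubset\mathrm{smobla}(\mathit{pickPos},t)$ is a correct printing of $t$.

### 4.2 Proofs

The background consists of three standard facts about substitution.

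**Lemma 5.** Let $e$ be a type or a term, and let $\rho,\theta$ be substitutions.

- (a) $e[\rho]=e[\theta]$ if and only if $\rho$ and $\theta$ agree on $\mathrm{TV}(e)$.
- (b) $e[\mathrm{id}]=e$ and $e[\rho][\theta]=e[\theta\bullet\rho]$. Hence $\le$ is reflexive and transitive.
- (c) If $e$ is a well-typed F-term, then so is $e[\theta]$.

*Proof.* For types, (a) and (b) follow by induction. At a tyvar they hold by definition. At a compound type, substitution acts on the arguments, and two types with the same head are equal exactly when their arguments are. For terms, apply the result for types to each annotation.

For (c), the condition on constants is preserved because $\sigma[\theta]\le\sigma\le\mathrm{ctpOf}(c)$. Every other condition is an equation between types, and it remains true when $\theta$ is applied to both sides. ∎

For an F-term $v$ and a term $s$ with the same erasure, define the set of tyvars of $v$ *covered* by $s$:

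$$\mathrm{Cov}(s)=\bigcup_{p\in\mathrm{Ann}(s)}\mathrm{TV}(v(p))\ \subseteq\ \mathrm{TV}(v).$$

**Lemma 6 (Coverage).** Let $u$ be a well-typed F-term, let $v$ be a most general completion of $\mathrm{erase}(u)$, and let $s\sqsubseteq u$. The following are equivalent:

- (i) $\mathrm{Cov}(s)=\mathrm{TV}(v)$.
- (ii) $u$ is the only completion of $s$.
- (iii) $u$ is the only most general completion of $s$.

*Proof.* Every completion of $s$ is a completion of $\mathrm{erase}(u)$, and therefore an instance of $v$. In particular, $u=v[\rho]$ for some $\rho$. At a position $p\in\mathrm{Ann}(s)$, the term $s$ carries the type $v(p)[\rho]$, while $v[\theta]$ carries $v(p)[\theta]$. So Lemma 5(a) gives, for every substitution $\theta$,

$$s\sqsubseteq v[\theta]\quad\Longleftrightarrow\quad \theta\text{ and }\rho\text{ agree on }\mathrm{Cov}(s).\tag{$*$}$$

(i) ⇒ (ii). Let $v[\theta]$ be a completion of $s$. By $(*)$ and (i), $\theta$ and $\rho$ agree on $\mathrm{TV}(v)$. Hence $v[\theta]=u$.

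(ii) ⇒ (iii). A sole completion is most general, since $\le$ is reflexive.

(iii) ⇒ (i). Suppose that $\alpha\in\mathrm{TV}(v)\setminus\mathrm{Cov}(s)$. Choose a tyvar $\beta$ that occurs in none of the finitely many types $\rho(\gamma)$ with $\gamma\in\mathrm{TV}(v)$, and put

$$\theta=\rho[\alpha\leftarrow\beta],\qquad w=v[\theta].$$

By $(*)$ and Lemma 5(c), $w$ is a completion of $s$. By Lemma 5(a), $w\ne u$, since $\theta(\alpha)=\beta\ne\rho(\alpha)$.

For every $\gamma\in\mathrm{TV}(v)$ we have $\theta(\gamma)[\rho(\alpha)/\beta]=\rho(\gamma)$. For $\gamma=\alpha$ this is immediate, and otherwise $\theta(\gamma)=\rho(\gamma)$ does not contain $\beta$. So Lemma 5(a,b) gives

$$w[\rho(\alpha)/\beta]=u.$$

By (iii), every completion of $s$ is an instance of $u$, and hence of $w$. Thus $w$ is a second most general completion of $s$, contradicting (iii). ∎

*Proof (Thms 3 and 4).* Take $u$ and $v$ as in §3. Since $\mathrm{erase}(u)=\mathrm{erase}(t)$, Lemma 6 says that a term $s\sqsubseteq u$ is a correct printing of $t$ exactly when $\mathrm{Cov}(s)=\mathrm{TV}(v)$. By definition, a position $p\in\mathrm{Ann}(s)$ passes the coverage test exactly when $\mathrm{Cov}(s[p:=\bot])=\mathrm{Cov}(s)$.

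Now let $s$ be the output. It arises from $u$ by deletions that leave $\mathrm{Cov}$ unchanged. So $s\sqsubseteq u$ and $\mathrm{Cov}(s)=\mathrm{Cov}(u)=\mathrm{TV}(v)$, which proves Thm 3.

If $s'\sqsubset s$, there is a position $p\in\mathrm{Ann}(s)\setminus\mathrm{Ann}(s')$. It fails the test in $s$, because the loop has stopped. Therefore

$$\mathrm{Cov}(s')\subseteq\mathrm{Cov}(s[p:=\bot])\subsetneq\mathrm{Cov}(s)=\mathrm{TV}(v),$$

which proves Thm 4. ∎

### 4.3 By-products

The proof of the main results is now complete. The auxiliary result on which the earlier minimality proof rests [4, Prop. 6], and its consequence [4, Cor. 7], also follow from Lemma 6.

**Corollary 7.**

1. An unambiguous term with two distinct completions has two distinct most general completions.
2. A term $s$ is a correct printing of a typable unambiguous C-term $t$ if and only if $\mathrm{mgen}(t)$ is the only completion of $s$.

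*Proof.* For the first claim, call the term $s$ and apply Lemma 6 with $u=\mathrm{mgen}(s)$ and $v=\mathrm{mgen}(\mathrm{erase}(s))$. Condition (ii) fails, so (iii) fails. As $u$ is most general, another completion must be most general too.

For the second claim, either side implies $s\sqsubseteq\mathrm{mgen}(t)$. The claim is then the equivalence of (ii) and (iii), with $u$ and $v$ as in §3. ∎

The right-hand side of the second claim is called *strong* correct printing in [4]. Thms 3 and 4 therefore hold for that notion as well.

**Typing contexts.** Lemma 6 and the analysis of the loop use the typing rules only through Lemma 5(c). They remain valid for any notion of well-typedness that is closed under substitution, provided that $u$ is well-typed and $v$ is a most general completion of $\mathrm{erase}(u)$ in that sense. This includes typing in a finite context whose tyvars are treated as nullary type constructors, as proposed in [4, §3], because substitutions then fix the types that the context prescribes.

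## 5 Related Work and Conclusion

The algorithm and the idea of covering type variables are due to Smolka, Blanchette et al. [1, 7]. The specification, the two theorems and their first proofs are due to Kappelmann et al. [4], who report three developments.

The closest is their human-authored proof [4, §4], to which the present one owes two ingredients. First, the two directions of $(*)$ are the substance of their sandwich and instance-changing lemmas [4, Lemmas 8 and 10]. Second, they also alter $\rho$ at an uncovered tyvar, and they mention a fresh tyvar as one possible new value. However, they use only the fact that the resulting completion $w$ differs from $u$.

The step added here is $u\le w$, which makes that same witness most general whenever $u$ is. The minimality proof then no longer needs [4, Prop. 6 and Lemma 11], and so it avoids:

- a further application of principal typing, to the less annotated term $s'$;
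- the proof that $\mathrm{mgen}(s')$ contains a tyvar absent from $s'$;
- the construction of a second witness by renaming that tyvar, with its own checks of well-typedness, subsumption, distinctness and generality.

Stating Lemma 6 as an equivalence also separates typing from the algorithm, whose analysis becomes a comparison of finite sets. Defining $\sqsubseteq$ by positions avoids some inversion lemmas too, but that saving is only presentational.

The AI-authored development [4, §5] already works with sets of positions, and a variant of it treats the greedy loop through independence systems [4, §7]. These two establish the versions of the theorems for strong correct printing. To obtain Thm 4 from them, one still needs the implication from correct to strongly correct printing, which [4] derives by the stage removed here. Refined Isabelle mechanizations are available in the Archive of Formal Proofs [5]. The comparison above concerns the arguments as presented in [4], and the present proof has not been mechanized.

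**Conclusion.** Completeness and local minimality of the unoptimized Smolka–Blanchette algorithm are the two directions of one equivalence. If the annotations cover every tyvar of the principal typing, they determine its instantiation. If they miss one, that part of the instantiation can be undone, giving a different typing that is at least as general.
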